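# The Complexity of Near-Optimal Sequential Sensing Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that monitors objects for change can only look, and looking does not affect when changes occur. One may therefore hope that near-optimal sensing is much easier than planning in a general POMDP.

We determine its complexity when an arbitrary hidden Markov model with $S$ states generates the changes. Approximating the optimal reward per step within a small fixed additive error is PSPACE-complete. A planning horizon polynomial in $S$ always suffices, with no assumption on mixing or observability. Such a horizon is also necessary. The lower bounds hold for a single object, two actions, one free bit per step and fixed rewards. They rest on a construction in which one hidden bit is worth a constant reward per step for $S^{\Omega(1)}$ steps.

We also classify two neighboring models. If sensing returns the times of past changes, constant lookahead is near-optimal. If hidden variables can react to undetected changes, approximating the long-run value is undecidable.

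## 1 Introduction

A web crawler, a security monitor and a physician all have to decide when a costly test is worth running. Hajishirzi *et al.* [2009] modeled this decision as a Partially Observable Markov Decision Process (POMDP). Their model has a reward for detecting a change, a cost for sensing in vain, a penalty for delay, and free observations. They proved a greedy rule optimal for one object whose changes are independent over time. With further hidden and observed variables, they optimized over plans that ignore future observations and offered the result as an approximation. They left unconstrained dynamics open.

The underlying question is whether the structure of change detection makes near-optimal decisions tractable. There is a good reason to expect that it does. A Hidden Markov Model (HMM) with $S$ states carries only $\log S$ bits from past to future, so $O(\log S)$ recent observations predict its next output well on average [Sharan *et al.*, 2018]. Moreover, a sensing agent can see everything that affects its reward, at a bounded cost per step. If a logarithmic window also sufficed for sensing, exhaustive search would give a polynomial-time approximation scheme for one object.

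Our main result is that approximation is instead **PSPACE-complete**. Section 3 shows that a polynomial horizon suffices for any number of arbitrarily correlated objects. Section 4 builds a process in which one bit stays valuable for polynomially many steps. Section 5 derives hardness for a single object, and a polynomial lower bound on the horizon. Section 6 treats the first and last rows of the following table.

| Model | Constant additive error per step |
|---|---|
| HMM changes; sensing reveals *when* changes occurred | Constant lookahead suffices |
| HMM changes; sensing reveals *whether* a change occurred | PSPACE-complete; horizon $S^{\Theta(1)}$ |
| Hidden variables may depend on the sensing variable | Long-run value is not computable |

Many hardness results are known for general POMDPs. Finite-horizon planning is PSPACE-complete [Papadimitriou and Tsitsiklis, 1987] and hard to approximate [Lusena *et al.*, 2001]. Approximating the long-run value is undecidable [Madani *et al.*, 2003]. These reductions use actions that steer the hidden state. Hardness is also known for pure information gathering [Sabbadin *et al.*, 2007; Krause and Guestrin, 2009], but those results do not give a constant loss per step in ongoing monitoring with fixed rewards. The obstacle is that a secret which affects the reward at many steps tends to reveal itself.

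Positive results have required additional structure. Golowich *et al.* [2023] plan in quasi-polynomial time when observations are informative about the state. Chatterjee *et al.* [2024] approximate the long-run value of unobservable MDPs under an ergodicity condition. Work on costly sampling of Markov sources gives threshold and index policies [Krishnamurthy, 2012; Zanni *et al.*, 2026]. Our upper bound places no condition on the HMM.

We borrow three tools. Section 3 applies the chain-rule argument of Sharan *et al.* [2018] across geometrically growing time scales. The blocks in Section 4 adapt ideas from oblivious transfer: random data followed by a correction [Beaver, 1995], and choices encoded by an error-correcting code [Kolesnikov and Kumaresan, 2013]. Section 5 starts from the debate theorem of Condon *et al.* [1997].

## 2 Sensing Decisions with Hidden Dynamics

An instance has $n$ objects and a hidden variable $H^t$ with $S$ values. It lists the law of $H^0$ and the nonzero probabilities
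$$P(H^t,G^t,O^t\mid H^{t-1}).$$
Here $G^t\in\{0,1\}^n$ says which objects change at step $t$, and $O^t$ is a free observation. We write $X^t=(G^t,O^t)$. All numbers are rational and given in binary.

At step $t\ge1$ the agent sees $O^t$ and chooses which objects to sense. The sensing variable $C_i^t$ is 1 if $G_i^t=1$ or if object $i$ is *pending* from the previous step. An object becomes or stays pending when $C_i^t=1$ and it is not sensed. Nothing is pending initially. Sensing object $i$ reveals $C_i^t$. The agent observes nothing else; in particular, it does not observe delay penalties.

As in [Hajishirzi *et al.*, 2009], object $i$ earns
$$\begin{cases} r_i>0 & \text{if sensed and } C_i^t=1,\\ e_i<0 & \text{if sensed and } C_i^t=0,\\ p_i<0 & \text{if not sensed and } C_i^t=1,\\ 0&\text{otherwise.}\end{cases}$$
Let $R^t$ be the total reward at step $t$ divided by $\sum_i(r_i-\min(e_i,p_i))$. It lies in a fixed interval of length 1.

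For a discount factor $\gamma<1$, define
$$V_\gamma(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}E_\pi R^t,\qquad V_\gamma=\sup_\pi V_\gamma(\pi).$$
Policies may be randomized. The limit $V_1=\lim_{\gamma\to1}V_\gamma$ exists in every finite POMDP and is the optimal long-run average reward [Rosenberg *et al.*, 2002]. We allow $\gamma=1$ as input and put $V_1(\pi)=\liminf_{\gamma\to1}V_\gamma(\pi)$. A policy is *$\epsilon$-optimal* if $V_\gamma(\pi)\ge V_\gamma-\epsilon$.

**Lemma 2.1** *Consider a policy that starts with a known set of pending objects. A policy that starts with none can take the same actions on every sample path. Its shortfalls in reward, summed over the steps where it earns less, total at most 1.*

PROOF Simulate the first policy, reporting 1 when it first senses an initially pending object $i$. Before that step the simulator earns at least $p_i$ per step from $i$. At that step it loses at most $r_i-e_i$. Afterwards the rewards agree. ■

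## 3 A Polynomial Horizon for Multiple Objects

This section shows that an agent can forget everything at polynomial intervals and remain near-optimal. Figure 1 defines the policies we use.

> PROCEDURE RESTART($L,\pi$)
>
> 1. Draw $s$ uniformly from $\{0,\dots,L-1\}$. Sense all objects for $s$ steps.
> 2. **repeat:** forget the past, follow $\pi$ for $L-1$ steps, and sense all objects for one step.

*Figure 1: A restart policy of period $L$.*

Let $\mu=(1-\gamma)\sum_{s\ge0}\gamma^s\,\mathrm{Law}(H^s)$, or its limit if $\gamma=1$. Let $u_L$ be the best expected average reward over $L$ steps when $H^0\sim\mu$. Let $v_L$ be the same quantity when the agent is told $H^0$. We first place $V_\gamma$ approximately between these numbers, and then find an $L$ at which they are close.

**Lemma 3.1** *We have $V_\gamma\le v_L+1/L+L(1-\gamma)$. If $\pi$ attains $u_L$, then RESTART($L,\pi$) has value at least $u_L-1/L-L(1-\gamma)$.*

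PROOF Shift the rewards into $[0,1]$. Suppose $\gamma<1$ and put $\omega_t=(1-\gamma)\gamma^{t-1}$. For any policy, consider
$$W=\sum_{s\ge0}\omega_{s+1}\,\frac1L\sum_{l=1}^L E R^{s+l}.$$
Every $R^t$ with $t\ge L$ has weight at least $\omega_t$ in $W$. So the policy has value at most $W+L(1-\gamma)$. Conditioning on the entire past through step $s$, including $H^s$, and applying Lemma 2.1 gives $W\le v_L+1/L$.

The restart policy begins a run after step $s$ with probability $1/L$. Nothing is pending then, and every step of the run has weight at least $\gamma^L\omega_{s+1}$. The forced last action loses at most 1. Its value is therefore at least $\gamma^L(u_L-1/L)$, which gives the second claim. The case $\gamma=1$ follows by continuity in $\mu$. ■

**Lemma 3.2** *For $B<L$, let $I=I(H^0;X^{B+1:L}\mid X^{1:B})$, with $H^0\sim\mu$. Then*
$$v_L-u_L\le (B+1)/L+\sqrt{I/2}.$$

PROOF Let $\pi_h$ be an optimal deterministic $L$-step policy for initial state $h$. An uninformed agent senses everything for $B$ steps and so learns $X^{1:B}$. It draws $\hat H$ from the posterior of $H^0$ and simulates $\pi_{\hat H}$ on $X^{1:B}$. It then continues that policy using Lemma 2.1. It earns at most $B+1$ less than $\pi_{\hat H}$ would earn on $X^{1:L}$.

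The average reward of $\pi_h$ is a function of $(h,X^{1:L})$ with range of length 1. The relative entropy of $(H^0,X^{1:L})$ with respect to $(\hat H,X^{1:L})$ is $I$. Pinsker's inequality completes the proof. ■

**Theorem 3.3** *Let $0<\epsilon\le1/2$, $J=1+\lceil\epsilon^{-2}\ln S\rceil$ and $L_j=\lceil1/\epsilon\rceil^j$. Suppose $L_J(1-\gamma)\le\epsilon$. Then a restart policy of period at most $L_J$ is $7\epsilon$-optimal, and*
$$\Big|V_\gamma-\max_{1\le j\le J}u_{L_j}\Big|\le5\epsilon.$$

PROOF By the chain rule,
$$\sum_{j=1}^J I(H^0;X^{L_{j-1}+1:L_j}\mid X^{1:L_{j-1}})\le\ln S.$$
Some term is at most $\epsilon^2$. For that $j$, Lemma 3.2 gives $v_{L_j}-u_{L_j}\le3\epsilon$. Both claims now follow from Lemma 3.1. ■

**Corollary 3.4** *For every fixed $\epsilon>0$, the value $V_\gamma$ can be computed within $\epsilon$ in polynomial space, for input $\gamma\le1$.*

PROOF The horizon $L_J=(2S)^{O(\epsilon^{-2}\log(1/\epsilon))}$ is polynomial, and $\mu$ is computable by linear algebra. If $L_J(1-\gamma)\le\epsilon$, use Theorem 3.3. Otherwise, truncate the discounted sum after $\lceil(L_J/\epsilon)\ln(1/\epsilon)\rceil$ steps, which changes it by at most $\epsilon$. Depth-first search over histories solves problems of polynomial horizon in polynomial space. Finally, rescale $\epsilon$. ■

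## 4 The Value of One Hidden Bit

For the lower bounds we work in a simpler game, which Section 5 embeds in the sensing model.

A *tape* is a finite random sequence of steps, each with a public bit and a hidden bit called a *cell*. It is generated by a machine with a given number of memory bits, whose transitions may depend on the step number but not on the agent. At each step the agent sees the public bit and may read the cell. Reading reveals the cell and gains $4$ if it is 1 and $-6$ if it is 0. Not reading gains 0. Thus reading an unknown fair cell costs 1 on average, and knowing a fair cell in advance is worth 2.

To *announce* something is to send it in public bits. Unspecified cells and public bits are 0. We ignore reads of those cells, since they only lose reward.

**Definition 4.1** A *gadget* with parameters $(U,\lambda,\sigma)$ is a tape with an input bit $x$ such that, in expectation:

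1. for each $x$, every agent gains at most $U$;
2. for each $x$, some agent gains at least $U-\sigma$;
3. if $x$ is a secret fair bit, every agent gains at most $U-\lambda$.

We want $\lambda$ proportional to the length and $\sigma$ much smaller. This is easy if the memory may be as large as the length.

**Lemma 4.2** *There is a gadget of length $3K$, memory $O(K)$ and parameters $(K,K,0)$.*

PROOF Emit rows 0 and 1, each of $K$ independent fair cells, and then repeat row $x$. An informed agent reads row $x$ and then the ones in its copy, gaining $K$.

For any agent, the copy of an unread cell is still fair and yields no profit. Reading an original cell costs 1 on average, and it returns at most 2 on average if the cell is in row $x$. This bounds the gain by $K$. If $x$ is secret, it is independent of the first $2K$ steps, so the average return is at most 1 per read and the gain is at most 0. ■

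We now lengthen a gadget by a factor of about $2^k$ using $O(k)$ more bits of memory. Fix $k\ge2$ and an *inner* gadget of length $L$ with
$$10^4k^3\le\lambda\le L. \tag{1}$$
Put $N=16k$ and $T=6\cdot2^k$. Choose an even $m$ with $\lambda/4\le mN\le\lambda/2$. Then $m\ge150k^2$.

Fix a linear map $\mathcal E:\mathbb F_2^{4k}\to\mathbb F_2^N$ under which the images of distinct vectors differ in at least $N/5$ positions. The Gilbert–Varshamov greedy construction finds one in time $2^{O(k)}$, since the binary entropy of $1/5$ is below $3/4$.

Consider $N$ pairs of cells $c(l,0),c(l,1)$. The *track* of $w=(w_1,\dots,w_k)\in(\mathbb F_2^4)^k$ consists of the cells $c(l,\mathcal E(w)_l)$. Their sum modulo 2 is
$$F(w)=\sum_l c(l,0)+\sum_l\mathcal E(w)_l\,\big(c(l,0)+c(l,1)\big),$$
which is affine in $w$. Figure 2 defines the new tape.

> PROCEDURE TOWER($x$)
>
> Keys $y_0,\dots,y_k$ and accumulators $z_0,\dots,z_{k-1}$ lie in $\mathbb F_2^4$. All start at 0, except $y_k=(x,0,0,0)$.
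>
> **for** phases $t=1,\dots,T$:
> 1. Run BLOCK $m$ times.
> 2. For each $j<k$ such that $2^j$ divides $t$, copy $y_j\leftarrow z_j$ and reset $z_j\leftarrow0$.
> 3. Run the inner gadget on the first bit of $y_0$.
>
> PROCEDURE BLOCK
> 1. Emit $N$ pairs of independent fair cells, which define $F$.
> 2. Choose one of the $4k$ accumulator bits uniformly as the *target*. Say it lies in $z_j$.
> 3. In $N$ steps, announce the target and the coefficients of $F$ on $w_{j+2},\dots,w_k$.
> 4. Add the *share* $F(y_1,\dots,y_{j+1},0,\dots,0)$ to the target.

*Figure 2: Lengthening a gadget.*

An informed agent reads one track per block and keeps up with all the keys at once. However, after $y_i$ is set, it has no visible effect for $2^{i-1}$ phases. An agent that does not know it must guess, or pay for several tracks throughout that time. A wrong guess destroys its knowledge of all accumulators from level $i-1$ upward. Ignorance therefore drifts down to $y_0$, where it costs reward, and is expensive to push back up.

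To make this precise, say that the agent *covers* $w$ in a block if it reads the whole track of $w$. A block is *empty*, *single* or *double* if it covers no vector, one vector, or at least two. These require at least $0$, $N$ and $6N/5$ reads, respectively.

**Lemma 4.3** *Suppose the target lies in $z_j$ and no covered vector begins with $(y_1,\dots,y_{j+1})$. Then the share is a fair bit, conditional on everything before the block and on all that the agent sees in it.*

PROOF Given the positions and values read, the unread cells are independent and fair. Identify a sum of cells with its indicator vector, and put $y'=(y_1,\dots,y_{j+1},0,\dots,0)$. The announced sums span exactly the vectors $\mathrm{track}(y')+\mathrm{track}(w)$ for which $w$ begins with $(y_1,\dots,y_{j+1})$. Hence $\mathrm{track}(y')$ lies in the span of the announced sums and the read cells only if some such $w$ is covered. A linear form outside that span is conditionally uniform. ■

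In the situation of Lemma 4.3 we mark the target as *spoiled* instead of adding the share. Draw independent uniform vectors $\phi_{j,t}\in\mathbb F_2^4$ in advance. When $z_j$ is copied in phase $t$, take its spoiled bits from $\phi_{j,t}$ and remove the marks.

This replacement preserves the joint law of the keys and the agent's view. Indeed, the unread cells are never used again, an accumulator affects nothing until it is copied, and adding an independent fair bit yields an independent fair bit. We use this version of the process in all upper bounds on gain.

Call a phase *lost* if the first bit of $z_0$ is spoiled when it is copied. Let $\Lambda$ count the lost phases and $D$ the double blocks.

**Lemma 4.4** *If $x$ is a secret fair bit, every agent has $E[\Lambda+16D/m]\ge T/28$.*

PROOF Given in the appendix. ■

**Theorem 4.5** *Under condition (1), TOWER is a gadget of length between $TL$ and $3TL$. It uses $O(k)$ more memory bits than the inner gadget, and its parameters are*
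$$U'=T(U-mN+64k^2),\qquad \lambda'=T\lambda/10^4,\qquad \sigma'=T(\sigma+64k^2).$$

PROOF The length is $T(L+3mN)$. The extra memory holds the keys, the accumulators and one block.

An agent that knows $x$ reads the track of $(y_1,\dots,y_k)$ and computes $F(y_1,\dots,y_k)$. The announced coefficients convert this into the share. By induction it always knows every key and accumulator. It can therefore gain at least $T(U-\sigma-mN)=U'-\sigma'$.

Now take any agent, and let $Z$ count its empty blocks. Each empty block spoils the first bit of $z_0$ with probability $1/(4k)$. So in each phase, the expected number of empty blocks before this first happens is at most $4k$. It follows that $EZ\le mE\Lambda+4kT$.

The agent reads at least $N(mT-Z)+ND/5$ block cells, at an expected cost of 1 each. In a lost phase, the input to the inner gadget is fair and independent of the past. The inner gadget thus yields at most $U-\lambda$ in a lost phase and at most $U$ otherwise. Since $4kN=64k^2$, the expected gain is at most
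$$U'-(\lambda-mN)E\Lambda-\frac N5ED\ \le\ U'-\frac{\lambda}{320}E[\Lambda+16D/m].$$
This is at most $U'$ for each $x$. For secret $x$, Lemma 4.4 bounds it by $U'-T\lambda/8960$. ■

**Corollary 4.6** *For all large $K$, one can construct in time $2^{O(K)}$ a gadget with memory $O(K)$, length $2^K\le L\le2^{O(K)}$, and $\lambda\ge10^{-10}L$. Moreover, $\sigma/\lambda\to0$ as $K\to\infty$.*

PROOF Start from Lemma 4.2 and apply Theorem 4.5 with $k=\lceil3\log_2K\rceil$. This gives $\lambda\ge6K^4/10^4$, so (1) permits a second application with $k=K$. The ratio $\lambda/L$ starts at $1/3$ and falls by a factor of at most $3\cdot10^4$ each time. In both applications $\sigma'/\lambda'=10^4(\sigma+64k^2)/\lambda$ tends to 0. ■

## 5 Hardness for a Single Object

Call an instance *basic* if it has one object, one free bit per step, and rewards $(r,e,p)=(3,-6,-1)$. We first turn tapes into basic instances. We then make the input of a gadget the prize in a hard game.

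**Lemma 5.1** *Consider a tape of length $\ell$ and memory $s$, with optimal expected gain $g$ and with $\nu$ cells equal to 1 in expectation. There is a basic instance with $O(\ell2^s)$ hidden states such that*
$$\Big|V_\gamma-\frac{3\ell-\nu+g}{18\ell}\Big|\le2\ell(1-\gamma).$$

PROOF Repeat independent copies of the tape forever, keeping its memory and step number in the hidden state. Each tape step becomes two steps. In the *data step*, $G$ is the cell and $O$ is the public bit. In the following *separator*, $G=1$ and $O=0$.

We may assume that the agent senses at every separator. If it skips one, it earns at most $-1+3\gamma$ on that step and the next, and $C$ is known to be 1 at both. Sensing at the separator and then idling earns at least $3-\gamma$ and loses no information.

A separator now earns 3. A data step earns the gain in the tape game minus the value of the cell. So the optimal expected reward per repetition is $3\ell-\nu+g$, over $2\ell$ steps, with normalizing factor 9. Averaging the discount weights within each repetition moves them by at most $1-\gamma^{2\ell}$ in total variation. ■

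A *stochastic formula* is a 3-CNF formula whose variables are set in a fixed order. Each is set either by a fair coin or by a player who has seen the earlier values. We use the following clause form of the characterization of PSPACE by probabilistically checkable debates against a random player.

**Theorem 5.2** [Condon *et al.*, 1997] *For some constant $\beta>0$, it is PSPACE-hard to distinguish these cases. YES: some strategy always satisfies all clauses. NO: every strategy leaves an expected fraction at least $\beta$ of the clauses unsatisfied.*

Our tape cannot see the agent's moves. Instead, the agent assigns a variable by choosing which of two cells to read. The tape later encrypts $x$ with the cells of a randomly chosen clause.

**Theorem 5.3** *There is a constant $\epsilon_0>0$ such that, given a basic instance and a threshold $\theta$, it is PSPACE-hard to distinguish $V_\gamma\le\theta$ from $V_\gamma\ge\theta+3\epsilon_0$. This holds both for $\gamma=1$ and for instances with $1/(1-\gamma)=O(S)$.*

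PROOF Given in the appendix. ■

**Corollary 5.4** *For every fixed $0<\epsilon\le\epsilon_0$, distinguishing $V_\gamma\le\theta$ from $V_\gamma\ge\theta+3\epsilon$ is PSPACE-complete. Unless PSPACE = BPP, no randomized algorithm using polynomial time per step acts $\epsilon_0$-optimally on all basic instances.*

PROOF Combine Theorem 5.3 and Corollary 3.4. For the second claim, take $1/(1-\gamma)=O(S)$. Polynomially many simulated steps then estimate the algorithm's value within $\epsilon_0/2$, which separates the two cases. ■

The lower bound on the horizon needs no complexity assumption.

**Corollary 5.5** *There are constants $c,\epsilon_1>0$ and arbitrarily large basic instances, with $\gamma=1$, on which no restart policy of period at most $S^c$ is $\epsilon_1$-optimal. The same holds for policies that keep the exact belief and replan optimally at every step with lookahead at most $S^c$.*

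PROOF Take the gadget of Corollary 4.6. Precede it by one fair cell $x$, which is its input, and then $L$ zero cells. Apply Lemma 5.1. Since $S=2^{O(K)}$, we have $L\ge S^c$ for a constant $c$. Reading $x$ gains at least $U-\sigma-1$ per repetition.

A restart policy forgets $x$ before the gadget begins. A lookahead policy never learns it, because reading it costs 1 and brings nothing within the lookahead. Both therefore gain at most $U-\lambda$ per repetition, even after the improvement in the proof of Lemma 5.1. The loss per step is at least $(\lambda-\sigma-1)/(18(2L+1))$, which is bounded away from 0. ■

## 6 Time Stamps and Feedback

The hard instances rely on a later change erasing the evidence of an earlier one. Suppose instead that sensing returns the times of all changes since the last visit, as the revision history of a Wikipedia page does.

**Proposition 6.1** *With time stamps, a policy with lookahead $B$ is $2/B$-optimal for every HMM and every $\gamma$. For fixed $B$, $n$ and observation alphabet, it uses polynomially many arithmetic operations per step.*

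PROOF Divide time into runs of $B$ steps. In each run, follow the optimal $B$-step discounted plan for the current belief, but sense everything at the last step. At the start of each run, the agent knows the entire past of $X$ and has nothing pending. It could therefore imitate any other policy during that run, as in Lemma 2.1.

With $\omega_t$ as in Lemma 3.1, the forced actions lose at most $\sum_{j\ge1}\omega_{jB}$. The imitation loses at most $\sum_{j\ge1}\omega_{jB+1}$. Each sum is at most $1/B$ because $\omega_t$ is decreasing. For $\gamma=1$ the loss is at most 2 per run. The search tree has constant size. ■

In the other direction, Section 4 of [Hajishirzi *et al.*, 2009] keeps changes independent over time but lets other hidden variables depend on $C$. This feedback is excluded by our Section 2, and Corollary 3.4 cannot be extended to it.

**Proposition 6.2** *If hidden variables may depend on $C$, no algorithm computes $V_1$ within $0.04$. This holds for one object whose changes are independent fair bits.*

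PROOF Given in the appendix. ■

## 7 Conclusion & Future Work

For changes generated by an HMM, sensing is easier than general POMDP planning: its long-run value can be approximated, and in polynomial space. Unless P = PSPACE, however, it has no polynomial-time approximation scheme, even for one object. Guarantees of near-optimality for greedy rules therefore need assumptions on the dynamics or a richer sensor. Time stamps are one sufficient addition.

Our constant $\epsilon_0$ is very small, the hard instances are artificial, and we proved hardness for one choice of rewards. It remains to find the best error achievable in polynomial time as a function of $(r,e,p)$. The exponents in our two horizon bounds are also far apart.

## References

[Beaver, 1995] D. Beaver. Precomputing oblivious transfer. In *CRYPTO*, 1995.

[Chatterjee *et al.*, 2024] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Ergodic unobservable MDPs: Decidability of approximation. arXiv preprint, 2024.

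[Condon and Lipton, 1989] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

[Condon *et al.*, 1997] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26(2):369–400, 1997.

[Golowich *et al.*, 2023] N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

[Hajishirzi *et al.*, 2009] H. Hajishirzi, A. Shirazi, J. Choi, and E. Amir. Greedy algorithms for sequential sensing decisions. In *IJCAI*, 2009.

[Kolesnikov and Kumaresan, 2013] V. Kolesnikov and R. Kumaresan. Improved OT extension for transferring short secrets. In *CRYPTO*, 2013.

[Krause and Guestrin, 2009] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 35:557–591, 2009.

[Krishnamurthy, 2012] V. Krishnamurthy. When to look at a noisy Markov chain in sequential decision making if measurements are costly? arXiv:1208.3291, 2012.

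[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14:83–103, 2001.

[Madani *et al.*, 2003] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 147:5–34, 2003.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3):441–450, 1987.

[Rosenberg *et al.*, 2002] D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.*, 30(4):1178–1193, 2002.

[Sabbadin *et al.*, 2007] R. Sabbadin, J. Lang, and N. Ravoanjanahary. Purely epistemic Markov decision processes. In *AAAI*, 2007.

[Sharan *et al.*, 2018] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

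[Zanni *et al.*, 2026] M. Zanni, M. Assaad, and T. Soleymani. Age of incorrect information for pull-based state estimation of general Markov sources. arXiv:2608.13248, 2026.

## 8 Appendix

### Proof of Lemma 4.4

**Windows.** For $1\le i\le k$ and $t$ a multiple of $2^i$, the *window* $(i,t)$ consists of the blocks of phases $t+1,\dots,t+2^{i-1}$. Its *level* is $i$. Its *tail* is its second half, which has $m2^{i-2}$ blocks.

The key $y_i$ is constant in this window. It affects only $z_{i-1},\dots,z_{k-1}$, and none of these is copied between the window's first and last blocks. This gives:

> **(∗)** Change $\phi_{i,t}$, or $x$ in the case of $(k,0)$, and fix all other randomness. Through the last block of $(i,t)$, the agent's view, the targets and all keys other than $y_i$ stay the same.

A block of the window is a *miss* if no covered vector $w$ has $w_i=y_i$. The window *fails* if every bit of $z_{i-1},\dots,z_{k-1}$ is the target of a miss in its tail. All those bits are then spoiled at the end of the window. The window is *heavy* if at least half of its tail blocks are double.

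**A walk on windows.** Start at $(k,0)$. From $(i,t)$, move to

- $(i-1,\ t+2^{i-1})$ if the window fails and $i\ge2$;
- $(1,\ t+2)$ if it fails and $i=1$, in which case phase $t+1$ is lost;
- $(i+1,\ t')$ if it does not fail, where $t'$ is the least multiple of $2^{i+1}$ with $t'\ge t$.

Stop when a move reaches a pair with $i\ge k$ or $t\ge5\cdot2^k$. We do not count that final pair as visited. All visited windows end by phase $T$. Each tail begins after the preceding window ends, so the tails are disjoint. A move from level $i$ increases $t$ by at most $2^i$.

In every visited window $(i,t)$ after the first, $y_i=\phi_{i,t}$. To see this, let the latest failed window before it have level $i^*$ and last phase $s$. By the rules of the walk, $i\ge i^*-1$, and $t$ is the least multiple of $2^i$ with $t\ge s$. Thus $z_i$ is entirely spoiled after the blocks of phase $s$, and its next copy occurs in phase $t$. Note also that all visited windows strictly between that failure and $(i,t)$ have level below $i$.

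**Windows that are not heavy usually fail.** Let $A$ be the event that the walk visits a given $(i,t)\ne(k,0)$. We claim that
$$P(A,\ \text{not heavy},\ \text{does not fail})\le P(A)/8. \tag{2}$$

On $A$, each earlier visited window either ends before $\phi_{i,t}$ is used or has level below $i$. By (∗), changing $\phi_{i,t}$ changes none of their outcomes. So $A$ and the sets of vectors covered in $(i,t)$ are jointly independent of $\phi_{i,t}$.

If the window is not heavy, at least $m/4$ of its tail blocks cover at most one vector. For all values of $y_i$ except possibly one, at least half of all such blocks are misses. Since $\phi_{i,t}$ is uniform on 16 values,
$$P(A,\ \text{not heavy},\ \text{fewer than } m/8 \text{ tail misses})\le P(A)/16.$$

The event $A$ is determined before the tail begins. Whether a block is a miss is determined before its target is drawn. A union bound over the accumulator bits therefore gives
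$$P(A,\ \text{at least } m/8 \text{ tail misses},\ \text{does not fail})\le P(A)\,4k\Big(1-\frac1{4k}\Big)^{m/8}\le \frac{P(A)}{16},$$
using $m\ge150k^2$. This proves (2).

In the first window $y_k$ has two equally likely values. The same argument gives the bound $1/2+1/16$ there, so
$$P(\text{first window fails})+P(\text{first window is heavy})\ge7/16. \tag{3}$$

**A potential.** For a move from level $i$ to level $i'$,
$$2^{i'}\le2^{i-1}+2^{i+1}\mathbf 1[\text{does not fail}]+\mathbf 1[i=1\text{ and fails}].$$
Apply (2) and sum over the visited windows after the first:
$$E\sum\Big(2^{i'}-2^i+\frac{2^i}4\Big)\le E\Big[\Lambda+\sum_{\text{heavy}}2^{i+1}\Big]. \tag{4}$$

Both sums are empty unless the first window fails. If it fails, the sum on the left telescopes to
$$2^{i_{\rm end}}-2^{k-1}+\tfrac14\textstyle\sum2^i,$$
where $i_{\rm end}$ is the level of the final pair. Either $i_{\rm end}=k$, or $t$ has advanced from $2^{k-1}$ to at least $5\cdot2^k$, which forces $\sum2^i\ge4\cdot2^k$. In both cases the expression is at least $2^{k-1}$.

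Now add the first window to the right side of (4) when it is heavy. By (3),
$$E\Big[\Lambda+\sum_{\text{all visited heavy windows}}2^{i+1}\Big]\ge\frac7{16}\,2^{k-1}\ge\frac T{28}.$$
A heavy window of level $i$ has at least $m2^{i-3}$ double blocks in its tail. The tails are disjoint, so the sum is at most $16D/m$. ■

### Proof of Theorem 5.3

Take a stochastic formula with $M$ clauses. We may assume that every variable occurs, that no clause repeats a variable, and that there is a player variable. Let $d(v)$ be the number of occurrences of $v$.

Use Corollary 4.6 with $K=\log_2M+O(1)$, large enough that $\lambda\ge12M$ and $\sigma\le\beta\lambda/24$. Put
$$\kappa=\lfloor\lambda/(6M)\rfloor,\qquad Q=\kappa\sum_{\text{player }v}d(v).$$
Then $\lambda/12\le\kappa M\le\lambda/6$ and $Q\le\lambda/2$.

**The tape.** Process the variables in order. For a coin variable, announce its value. For a player variable $v$, emit $\kappa d(v)$ pairs of independent fair cells, with the two cells of each pair labeled $v$ and $\neg v$. There are $Q$ pairs in total.

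At the outset the tape secretly draws a fair bit $x$ and one of two equally likely tests.

- *Pair test.* Choose one of the $Q$ pairs uniformly. Both of its cells are *pads*.
- *Clause test.* Choose a clause uniformly, and independently choose a uniform pair for each of its player variables. In each chosen pair, the pad is the cell labeled by the clause's literal.

After all variables, announce these choices and the sum modulo 2 of $x$ with each pad. In a clause test, also announce $x$ if a coin literal satisfies the clause. Then run the gadget on $x$.

Besides the gadget, the machine stores only $x$, the test and a constant number of further bits. So the memory is $O(K)$, and the length is $\ell=O(L)=O(\lambda)$.

**YES case.** The agent follows a winning strategy and reads the cell of the true literal in every pair. It learns $x$ under either test. Its expected gain is at least $U-Q-\sigma$.

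**NO case.** Fix an agent. Let $D_2$ and $D_0$ be the expected numbers of pairs in which it reads both cells and neither cell. Its expected reading cost is $Q+D_2-D_0$.

Let $q$ be the probability that it reads no pad and $x$ is not announced. On that event, $x$ is fair given its view. Its gain is therefore at most
$$U-Q-D_2+D_0-\lambda q. \tag{5}$$

The test is independent of the agent's reads. Under a pair test, the event defining $q$ has probability $D_0/Q$.

For clause tests, define a randomized strategy for the formula by simulating the agent. For each player variable $v$, choose a uniform pair and set $v$ true exactly when the agent reads the cell labeled $v$ in that pair. This uses only earlier coins, so a uniform clause is unsatisfied with probability at least $\beta$.

Couple the clause test to use these same pairs. The probability that one of its pairs has both cells read is at most $D_2/(\kappa M)$, because each pair is selected with probability $1/(\kappa M)$. If the clause is unsatisfied and this does not happen, then no pad is read and $x$ is not announced. Hence
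$$q\ge\frac{D_0}{2Q}+\frac12\max\Big(0,\ \beta-\frac{D_2}{\kappa M}\Big).$$
Since $\lambda\ge2Q$ and $\lambda\ge2\kappa M$, we get $\lambda q\ge D_0+\beta\kappa M-D_2$. By (5), the gain is at most $U-Q-\beta\lambda/12$.

**The gap.** The two bounds differ by at least $\beta\lambda/24=\Omega(\ell)$. After division by $18\ell$, this is at least $5\epsilon_0$ for an absolute rational constant $\epsilon_0>0$. Apply Lemma 5.1 with $\gamma=1$ or $\gamma=1-\epsilon_0/(2\ell)$. A gap of $3\epsilon_0$ remains.

The instance has size $2^{O(K)}=M^{O(1)}$. It and the threshold, which depends on $U,Q,\lambda,\ell$ and $\nu$, are computable in polynomial time. ■

### Proof of Proposition 6.2

For a probabilistic finite automaton, let $\alpha$ be the supremum of its acceptance probabilities over all words. It is undecidable whether $\alpha\ge0.95$ or $\alpha\le0.05$, given that one of these holds [Condon and Lipton, 1989; Madani *et al.*, 2003].

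Let the alphabet be $\{1,\dots,s-1\}$, with 0 as an end marker. Use rewards $(3,-6,-1)$. The hidden variables store the automaton's state, the time modulo $s$, the last two values of $C$, and a mode, initially *running*.

While the mode is running, each transition $(C^t,C^{t+1})=(1,0)$ feeds the letter $t\bmod s$ to the automaton. The end marker changes the mode permanently to *accepted* or *rejected*, according to the automaton's state. The free observation at step $t$ shows the mode. It also shows $C^t$ in the accepted mode, and $C^{t-1}$ otherwise.

Such a transition requires sensing at step $t$. The agent can therefore feed any word in finite expected time. For each letter it senses once at a step with the right residue, waits two steps to see whether the transition occurred, and repeats if necessary. It learns nothing about the automaton's state while the mode is running. So the supremum probability of reaching the accepted mode is $\alpha$.

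In the accepted mode, the best unnormalized reward rate is $3/2$. Each positive reward uses up a change, and the agent can detect every change at once.

In the other modes, apart from the one step at which the mode switches, the agent knows whether a change is pending and knows nothing about $G^t$. Give the pending state potential $7/3$ and the clear state potential 0. The expected reward plus change in potential is:

| State | Idle | Sense |
|---|---|---|
| Clear | $2/3$ | $-3/2$ |
| Pending | $-1$ | $2/3$ |

The best rate in these modes is thus $2/3$. Consequently $9V_1=2/3+5\alpha/6$. The values in the two cases differ by more than $0.08$, so an approximation within $0.04$ would distinguish them. ■
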